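# STATISTICAL CHARACTERIZATION OF SEQUENCES WITH A TIGHT RECURSIVE CODING

Claude

*Autonomous unpublished manuscript*

Our notation follows Fuchs [6]. We write $X=\{0,1\}$, $X^*$ for the words, $X^\infty$ for the infinite sequences, $\Lambda$ for the empty word, and $z^n$ for the first $n$ digits of $z$. If $x\sqsubseteq y$, that is, $x$ is a prefix of $y$, we say that $y$ lies *above* $x$; $\sqsubset$ denotes a proper prefix. An *antichain* is a set of pairwise incomparable words. A *growth function* is a recursive, nondecreasing, unbounded function $\mathbb N\to\mathbb N$. Logarithms have base 2.

We begin informally. Daley [4] asked which sequences have a best method of description. Fuchs [6] answered this for time-bounded monotonic descriptions, where a description must deliver every initial segment on schedule. The resulting *learnable* sequences are exactly those that are Schnorr random for some recursive measure. Schnorr and Fuchs [12] added a counterpart for Martin-Löf randomness.

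A more liberal method is a *recursive coding*: any algorithm that maps each word to a description of it. It is stated in [6], without proof, that recursive codings give the same learnable sequences. We show that this is false, and we extend the statistical characterization to recursive codings. The appropriate measures are those that can be computed up to a constant factor; we call them *nearly recursive*. The results are the following.

- An arbitrary sequence has a recursive coding that attains its a priori complexity up to an additive constant iff it is Martin-Löf random for a nearly recursive measure (Theorem 4).
- For sequences that are complex or not high, the same holds with monotonic operator complexity. For sequences that are not high, it also holds for the coding definition of [6] (Theorem 4).
- Recursive measures do not suffice. Some complex sequences have such a coding and are not Schnorr random for any recursive measure (Theorem 5).

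Besides [6] and [12], the closest work is Levin's. He proved the coding theorem for recursive measures [9]. He also observed that the a priori probability can be computed, within a constant factor, along every sequence that is Martin-Löf random for a recursive measure [10, §2.3]. Theorem 4 determines all sequences along which a recursive lower bound achieves this. Bienvenu and Merkle [3] characterize randomness by recursive upper bounds on complexity, but there the measure is given in advance. The main obstacle for us is that monotonic and a priori complexity differ by an unbounded amount (Gács [7], Day [5]). Theorems 1 and 3 overcome it in the two places where it matters.

We turn to the definitions. A *monotonic operator* is a r.e. set of pairs of words $(y,x)$ in which comparable first components have comparable second components. Fix a universal one, $U$: for every monotonic operator there is a word $w$ such that $(wy,x)\in U$ for all its pairs $(y,x)$. If $(y,x)\in U$, then $y$ *describes* $x$. A *recursive coding* is a total recursive $\psi$ such that $\psi(x)$ always describes $x$.

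**Notations:**

(1) $Km(x)$ is the least length of a description of $x$.

(2) $M(x)$, the *a priori probability*, is the uniform measure of the set of sequences that begin with a description of some word above $x$. It is approximable from below, and $2^{-Km(x)}\le M(x)\le1$. We have $\sum_{y\in S}M(y)\le M(x)$ for every antichain $S$ above $x$.

(3) For a function $g$ on words, $g(S)=\sum_{y\in S}g(y)$ is the *weight* of $S$. For a measure $P$ we abbreviate $P(xX^\infty)$ to $P(x)$.

**Definition:** A recursive coding $\psi$ is

- *tight* on $z$ if $|\psi(z^n)|\le-\log M(z^n)+O(1)$;
- *optimal* on $z$ if $|\psi(z^n)|\le Km(z^n)+O(1)$;
- *weakly optimal* on $z$ if, for every recursive coding $\psi'$ and every growth function $h$, $|\psi(z^n)|\le|\psi'(z^n)|+h(n)$ for almost all $n$.

Each property implies the next. The last is the coding definition of learnability in [6].

**Definition:** A probability measure $P$ on $X^\infty$ is *nearly recursive* if $g\le P\le cg$ on $X^*$ for some recursive $g$ with positive rational values and some integer $c$. A sequence is *Martin-Löf $P$-random* if it lies in no set $\bigcap_kG_k$, where the $G_k$ are uniformly r.e. open sets with $P(G_k)\le2^{-k}$.

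These tests have no oracle for $P$; this is the blind randomness of [2].

A sequence $z$ is *complex* if $Km(z^n)\ge h(n)$ for some growth function $h$ (compare [8]). It is *high* if it computes a function that eventually exceeds every recursive function.

As in [6], a *r.p.m.* is a recursive function $p:X^*\to\;]0,1[\,\cap\,\mathbb Q$, read as the conditional probability of the digit 1. A sequence $z$ is *Schnorr $p$-random* if there are no recursive $p$-martingale $V$ and growth function $h$ with $V(z^n)\ge h(n)$ infinitely often. Theorem 2 of [6] says that $z$ is learnable in the time-bounded sense iff it is Schnorr $p$-random for some r.p.m. $p$.

We need two standard tools. A *layout of size $\varepsilon$* is a r.e. set of pairs $(x,J)$, where $J\subseteq[0,\varepsilon[$ is a nonempty half-open interval with rational endpoints, and incomparable words have disjoint intervals. Any r.e. set of words with recursive rational weights of sum at most $\varepsilon$ gives such a layout: place intervals of these lengths side by side.

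**Lemma 1.** Let $\mathcal L_k$ $(k\ge0)$ be uniformly r.e. layouts of sizes $c\,4^{-k}$, where $c$ is an integer. There is a constant $c'$ such that from $k$ and $(x,J)\in\mathcal L_k$ one can compute a description of $x$ of length at most $-\log|J|-k+c'$.

**Proof:** Stretch $\mathcal L_k$ to size $2^{-k-1}$ and place all these layouts side by side in $[0,1[$. Each interval contains a dyadic interval at least a quarter as long. Pairing the binary address of that interval with $x$ defines a monotonic operator. Now use the universality of $U$. ∎

**Lemma 2.** Let $P$ be nearly recursive. Then $z$ is Martin-Löf $P$-random iff $M(z^n)=O(P(z^n))$.

**Proof:** This is the Levin–Schnorr argument. Let $g\le P\le cg$. The words with $M(x)>2^kc\,g(x)$ generate uniformly r.e. open sets of $P$-measure at most $2^{-k}$, by (2). This gives one direction.

Conversely, let $z\in\bigcap_kG_k$ for a test $(G_k)$. Generate $G_{2k}$ by a r.e. antichain, uniformly in $k$. Its $g$-weight is at most $4^{-k}$. By Lemma 1, for every $k$ some prefix $x$ of $z$ has $M(x)\ge2^{k-c'}g(x)$. ∎

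Our first theorem extends the coding theorem of [9] and [6, Theorem 1(b)]. Arithmetic coding is not available, since the endpoints of its intervals cannot be computed. We use a nested greedy allocation, related to the layered Kraft–Chaitin method of Barmpalias and Lewis-Pye [1]. They assume that the weights of all words have a finite sum, which fails for a measure.

**Theorem 1.** For every nearly recursive $P$ there is a recursive coding $\psi$ such that $|\psi(x)|\le-\log P(x)+O(1)$ for all $x\in X^*$.

**Proof:** Let $g\le P\le cg$, and fix a power of two $\Gamma\ge6c$. Let $r(x)$ be the largest power of $1/\Gamma$ not exceeding $\frac13\min_{u\sqsubseteq x}g(u)$. Then $r$ is recursive, does not increase along extensions, and satisfies
$$3r(x)\le P(x)<3c\Gamma\,r(x).\tag4$$
Call $w$ a *fork* if $r(w0)$ and $r(w1)$ are both smaller than $r(w)$. Applying (4) to its two children gives $P(w)<6c\,r(w)$ for a fork $w$. Hence
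$$P(w')\le r(w)\quad\text{whenever } w\sqsubset w' \text{ are forks.}\tag5$$
By Lemma 1 and (4), it suffices to compute a layout of size 1 that gives each $x$ an interval $I(x)$ of length $r(x)$.

We use *stores*, each a union of dyadic intervals of distinct lengths. If a store has total length at least $2^{-j}$, it contains an interval at least that long. Cutting a dyadic piece of length $2^{-j}$ from the shortest such interval keeps the lengths distinct. This is the Kraft–Chaitin rule. There is an outer store, initially $[0,1[$. For the moment we replenish it with a fresh unit interval whenever it is too small.

Words are *served* in order of length. Of two siblings, one with the larger value of $r$ goes first. To serve $y$, inspect the stores of its proper prefixes from the longest to the shortest, and then the outer store. Cut $I(y)$ from the first store of total length at least $r(y)$. The interval $I(y)$ becomes the store of $y$.

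A point only moves from the store of a word to the store of an extension. So incomparable words receive disjoint intervals. The order of service gives:

*Fact 1:* If $x$ is not a fork, its first child to be served takes its whole store. Thus this store is empty once any proper extension of $x$ has been served.

Let $s(x)$ be the current total length of the store of $x$, and put $A(x)=\sum_{u\sqsupseteq x}s(u)$. Say that $y$ *enters* $x$ if $x\sqsubseteq y$ and $I(y)$ is cut from the outer store or from the store of a proper prefix of $x$. The number $A(x)$ changes only when a word enters $x$.

*Fact 2:* Immediately after $y$ enters $x$, we have $A(x)+r(y)\le P(x)$. In particular $A(x)\le P(x)$ at all times.

We use induction on the order of service and, for fixed $y$, on $|y|-|x|$. If $x=y$, then $A(x)=r(y)$ and (4) applies.

Suppose $x\sqsubset y$ is not a fork. Then $s(x)=0$. Add the inequality for the child of $x$ on the way to $y$ and the inequality $A\le P$ for the other child.

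Finally, suppose $x=w\sqsubset y$ is a fork. Let $w'$ be the shortest fork with $w\sqsubset w'\sqsubseteq y$; if there is none, let $w'=y$. The *intermediate* words, strictly between $w$ and $w'$, have empty stores by Fact 1. Let $u_1,\dots,u_m$ be the siblings of the words $v$ with $w\sqsubset v\sqsubseteq w'$. Then
$$P(w)=P(w')+\sum_iP(u_i),\qquad A(w)=s(w)+A(w')+\sum_iA(u_i).$$
By induction, $A(w')+r(y)\le P(w')$ and $A(u_i)\le P(u_i)$ for all $i$.

*Case 1: for some $i$, a word $y'$ with $I(y')\not\subseteq I(w)$ has entered $u_i$.* Fix this $i$ and take the last such $y'$. Either $y'$ inspected the store of $w$ and found it too small, or $y'$ inherited its interval unchanged, by Fact 1, from an intermediate word that did so. Since $s(w)$ does not grow, just after $y'$ was served we had
$$A(u_i)+s(w)\le A(u_i)+r(y')\le P(u_i).$$
Every later word entering $u_i$ received a part of $I(w)$. It took this part from the store of $w$, because the stores strictly between $w$ and $u_i$ were by then empty. So $A(u_i)+s(w)\le P(u_i)$ still holds. Adding the other inequalities gives the claim.

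*Case 2: there is no such word.* Then the store of $w$ and all stores above the $u_i$ are disjoint subsets of $I(w)$. Hence
$$A(w)+r(y)\le r(w)+A(w')+r(y).$$
If $w'$ is a fork, the right side is at most $r(w)+P(w')\le2r(w)$, by (5). Otherwise $w'=y$, and it is at most $r(w)+2r(y)\le3r(w)$. In both cases it is at most $P(w)$, by (4). This proves Fact 2.

In particular $A(\Lambda)\le1$ at all times, so the outer store is never replenished. ∎

The next theorem goes in the opposite direction and extracts a measure from a recursive bound.

**Theorem 2.** Let $g$ be recursive with positive rational values, let $g\le M$, and suppose $M(z^n)=O(g(z^n))$. Then there is a nearly recursive $P$ with $g(z^n)=O(P(z^n))$.

**Proof:** For $L=4^k$ we define a positive recursive function $G$, level by level and uniformly in $k$. Write $G_n(x)$ for the $G$-weight of the words of length $n$ above $x$. We maintain
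$$G(x)/L\le G_n(x)\le L\,G(x)\qquad(|x|\le n).\tag6$$
Some words will be *frozen*. A word is *live* as long as none of its prefixes, itself included, is frozen.

Put $G(\Lambda)=g(\Lambda)$. At stage $n+1$, for $|y|=n$ and $b\in X$, provisionally put $G(yb)=g(yb)$ if $y$ is live, and $G(yb)=G(y)/2$ otherwise. Then, as long as some $x$ violates (6) at level $n+1$, freeze the first such $x$. Reset $G(yb)$ to $G(y)/2$ for all $y$ of length $n$ above $x$.

A word $x$ that is not live has $G_{n+1}(x)=G_n(x)$, so it violates nothing. Hence the stage ends. Live words have $G=g$.

A word of length $n$ that ceases to be live during stage $n+1$ is called a *stop*. The stops form an antichain, and above a stop $G$ is halved at each step.

Consider the moment just before $x$ is frozen in stage $n+1$. Let $S$ be the set of stops above $x$. Let $E$ be the set of children of the live words of length $n$ above $x$. Then $S\cup E$ is an antichain and $G_{n+1}(x)=g(S)+g(E)$. There are two possibilities.

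- If this sum exceeds $Lg(x)$, call $x$ *overfull*. Then $M(x)>Lg(x)$, by (2).
- Otherwise the sum is less than $g(x)/L$. Call $x$ *underfull*, and call the members of $E$ *exits*.

Just after the freezing, the stops above $x$ have weight $G_n(x)$. No further stops or exits appear above $x$.

*Fact 3:* Above a frozen word $x$, the exits weigh no more than the stops. If $x$ is underfull, these exits weigh at most $g(x)/L$.

We use induction on the order of freezing. Apply the hypothesis to the minimal words above $x$ that were frozen earlier. It shows that the earlier exits above $x$ weigh at most $g(S)$. If $x$ is overfull, no exit is added. If $x$ is underfull, the new total is at most
$$g(S)+g(E)<g(x)/L\le G_n(x),$$
by (6). This proves Fact 3.

The minimal underfull words form an antichain, so their weight is at most 1. Therefore all exits together weigh at most $4^{-k}$. By Lemma 1, every exit $e$ has $M(e)\ge2^{k-c'}g(e)$, with $c'$ independent of $k$.

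Choose $k$ so large that no prefix of $z$ is overfull or an exit. If the first prefix of $z$ to be frozen were underfull, at stage $n+1$, then $z^{n+1}$ would be an exit. So no prefix of $z$ is frozen, and $G(z^n)=g(z^n)$ for all $n$.

By (6) and a diagonal argument, the functions $G_n$ converge pointwise along a subsequence. The limit $P_0$ satisfies $P_0(x)=P_0(x0)+P_0(x1)$ and $G/L\le P_0\le LG$. Take $P=P_0/P_0(\Lambda)$. ∎

We now show that, under mild conditions on $z$, the weaker kinds of optimality already imply tightness. Reserving intervals for later use is an idea from Gács's allocation game [7], where it serves a lower bound. Part (b) uses the domination argument of Nies, Stephan and Terwijn [11].

**Theorem 3.** Let $\psi$ be a recursive coding.

(a) If $z$ is complex and $\psi$ is optimal on $z$, then $\psi$ is tight on $z$.

(b) If $z$ is not high and $\psi$ is weakly optimal on $z$, then $\psi$ is tight on $z$.

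**Proof:**

(a) Let $Km(z^n)\ge h(n)$ for a growth function $h$. Put $g(x)=\min(2^{-|\psi(x)|},2^{-h(|x|)})$. Then $g\le M$, and $g(z^n)=2^{-|\psi(z^n)|}$.

For $L=4^k\ge16$ we construct, uniformly in $k$, a layout of size $29/L$ with the following property.

(7) Every sequence with a prefix $v$ such that $M(v)>L^3g(v)$ has a prefix $x$ that receives an interval of length $g(x)$.

By Lemma 1, such an $x$ has $Km(x)\le-\log g(x)-k+c'$. For large $k$ this is impossible on $z$, since $\psi$ is optimal. Then $M(z^n)\le L^3g(z^n)$ for all $n$, as required.

Using $g(x)\le2^{-h(|x|)}$, compute levels $0=n_0<n_1<\cdots$ such that
$$2^{n_{t-1}+3}\,g(x)\le g(y)/L\qquad(|x|=n_t,\ |y|\le n_{t-1}).\tag8$$

The construction *kills* words. Each killed word $x$ receives an interval of length $g(x)$ in the layout. During stage $t\ge1$ we use these notions, for words of length at most $n_t$.

- The *front* consists of the words of length $n_t$ that currently have no killed prefix. The weight of the part of the front above $v$ is $a(v)$.
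- A word $v$ is *requested* if $M(v)>L^3g(v)$ has been verified within $t$ steps.
- Certain killed words are called *hit*. The weight of the hit words above $v$ is $b(v)$. The word $v$ is *heavy* if $b(v)\ge L^2g(v)$.

A word $y$ may be given a *reserve*, an interval $J(y)$ of length $g(y)$. A reserve is *open* until it is closed. The interval $J(*)=[0,28/L[$ is the permanently open reserve of a fictitious word $*$ preceding $\Lambda$; we put $b(*)=b(\Lambda)$. The *parent* of a word is its longest proper prefix, possibly $*$, with an open reserve.

To *seal* $J(y)$ is to kill $y$, put $(y,J(y))$ into the layout, and close all open reserves of words above $y$. The *free part* of an open reserve $J(y)$ is what remains after removing all sealed intervals and the open reserves of proper extensions of $y$.

To *reserve for* a front word $x$ with parent $y$, look for a component of the free part of $J(y)$ of length at least $g(x)$. If there is one, open $J(x)$ at its left end. If there is none, seal $J(y)$ and call $y$ *exhausted*. We shall see that this failure never occurs for $y=*$. Until then, we consider the construction up to the first such failure.

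Stage $t$ has two phases. In the first, as long as some $v$ has $a(v)>Lg(v)$, kill such a $v$ and give it a fresh interval in $[28/L,29/L[$. In the second, repeatedly perform the first applicable rule below, until none applies.

R1. If some open reserve $J(y)$, $y\ne*$, has $a(y)<g(y)/4$, close one with $y$ as long as possible, without sealing it.

R2. If a front word $x$ has a heavy prefix $v$, and no $y$ with $v\sqsubseteq y\sqsubseteq x$ has an open reserve, reserve for $x$.

R3. If a front word $x$ has a requested prefix, reserve for $x$ unless it already has an open reserve. If it now has one, seal it and call $x$ *hit*.

Each word gets at most one reserve, so every stage ends. At its end no front word has a requested prefix. This gives (7).

By induction on the moves, a new reserve lies inside the open reserves of all its prefixes. Also, reserves of incomparable words are disjoint as long as each is open or sealed. So the sealed intervals form a layout.

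The words removed from the front by kills, over all stages, form an antichain. Their total weight is therefore at most 1. Consequently $b(\Lambda)\le1$, and the words killed in first phases weigh at most $1/L$ and fit into their region. Throughout each second phase, $a(v)\le Lg(v)$ for all $v$.

*Fact 4:* While $J(y)$ is open and $y\neq*$, we have $b(y)\le g(y)$. Now let $J(y)$ be any open reserve in a second phase, and suppose R1 applies to no proper extension of $y$. Then the open reserves with parent $y$ have total length at most $4b(y)/L$.

The word $y$ was in the front when $J(y)$ was opened. So the hit words above $y$ have disjoint reserves inside $J(y)$, which gives the first claim.

For the second, let $J(y')$ be an open reserve with parent $y$. It was opened by R2, at a time when $J(y)$ was already open. So there is a heavy $v$ with $y\sqsubset v\sqsubseteq y'$. Summing over these $y'$ and over the minimal heavy $v\sqsupset y$, we get
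$$\sum g(y')\le4\sum a(y')\le4\sum a(v)\le4L\sum g(v)\le4b(y)/L.$$

*Fact 5:* If reserving for $x$ fails in $J(y)$, the free part of $J(y)$ has length at most $g(y)/L$. For $y=*$ the bound is $1/L$.

A reserve opened in the present stage remains open, or is covered by a sealed interval, until the stage ends. Its left end is either an endpoint from an earlier stage (counting those of $J(*)$) or the right end of another reserve of the present stage. Hence every component of the free part ends on the right at an endpoint from an earlier stage. There are at most $2^{n_{t-1}+3}$ such points. Every component is shorter than $g(x)$, so (8) gives Fact 5.

By Facts 4 and 5, sealing an exhausted $y$ increases the sealed area by at most $5g(y)/L$. This is at most $20\,a(y)/L$, since R1 did not apply. The same move removes weight $a(y)$ from the front. Therefore
$$\text{the sealed area is at most } b(\Lambda)+20/L.\tag9$$

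*Fact 6:* $b(v)\le2L^2g(v)$ for every $v$, at all times.

The hit that makes $v$ heavy adds at most $a(v)\le Lg(v)$ to $b(v)$. Start counting at the next moment when neither R1 nor R2 applies. No hit occurs in between.

Call an open reserve *basic* if its word is minimal among the words above $v$ that have open reserves. A basic reserve stays basic until it is closed. Let $\Phi$ be the total length of the basic reserves, plus the weight of the front words above $v$ that lie above no word with a basic reserve. The second term is zero whenever R2 does not apply. So initially $\Phi\le4a(v)\le4Lg(v)$.

Passing to a new stage, opening a reserve, closing a non-basic reserve, and removing front words do not increase $\Phi$. If a basic reserve $J(y)$ is closed through a sealing, $\Phi$ drops by $g(y)$. If it is closed by R1, it is replaced by reserves of total length at most $4g(y)/L\le g(y)/4$, by Fact 4, and by front words of weight less than $g(y)/4$. So $\Phi$ drops by at least $g(y)/2$.

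It follows that all reserves that are ever basic have total length at most $8Lg(v)$. Each later hit above $v$ takes place inside a basic reserve, because R2 has priority over R3. Distinct hit words have disjoint reserves. Thus $b(v)\le(L^2+9L)g(v)$, which proves Fact 6.

Every hit word lies above a minimal word $v$ with $M(v)>L^3g(v)$. By (2), these minimal words weigh at most $L^{-3}$. So Fact 6 gives $b(\Lambda)\le2/L$.

If reserving failed in $J(*)$, then (9) and Facts 4 and 5 would give $|J(*)|\le(22+4+1)/L$. This is false, so the construction never fails. This proves (a).

(b) Put $g=2^{-|\psi|}$, and suppose $M(z^n)/g(z^n)$ is unbounded. Define $M_t$ as in (2), using only the first $t$ pairs of $U$. Let $\tau(k)$ be the least $t$ such that $M_t(z^n)>4^kg(z^n)$ for some $n\le t$. The function $\tau$ is recursive in $z$. Since $z$ is not high, some strictly increasing recursive $T$ has $\tau(k)\le T(k)$ for infinitely many $k$.

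Define uniformly recursive probability measures $\nu_k\ge M_{T(k)}$ by $\nu_k(\Lambda)=1$ and
$$\nu_k(xb)=M_{T(k)}(xb)+\tfrac12\big(\nu_k(x)-M_{T(k)}(x0)-M_{T(k)}(x1)\big).$$
The measure $\nu(x)=2^{-|x|-1}+\sum_{k\ge1}2^{-k-1}\nu_k(x)$ is computable and positive, hence nearly recursive. Let $\psi'$ be its coding from Theorem 1.

For infinitely many $k$ there is $n\le T(k)$ with $|\psi(z^n)|-|\psi'(z^n)|\ge k-O(1)$. These $n$ are unbounded. They satisfy $k\ge h(n)$, where $h(n)=\min\{j:T(j)\ge n\}$. So $\psi'$ and the growth function $\lfloor h/2\rfloor$ contradict weak optimality. ∎

**Theorem 4.** (Statistical characterization of sequences with a tight recursive coding)

For every $z\in X^\infty$, conditions (a), (b) and (c) are equivalent.

(a) Some recursive coding is tight on $z$.

(b) Some recursive $g\le M$ with positive rational values satisfies $M(z^n)=O(g(z^n))$.

(c) $z$ is Martin-Löf random for some nearly recursive measure.

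If $z$ is complex or not high, they are also equivalent to

(d) Some recursive coding is optimal on $z$.

If $z$ is not high, they are also equivalent to

(e) Some recursive coding is weakly optimal on $z$.

**Proof:**

"(a) ⇒ (b)": Take $g=2^{-|\psi|}$.

"(b) ⇒ (c)": Theorem 2 gives a nearly recursive $P$ with $M(z^n)=O(P(z^n))$. Apply Lemma 2.

"(c) ⇒ (a)": The coding of Theorem 1 has $|\psi(z^n)|\le-\log P(z^n)+O(1)$. By Lemma 2 it is tight on $z$.

The implications (a) ⇒ (d) ⇒ (e) hold for all $z$. Theorem 3 gives the converses under the stated assumptions. ∎

It remains to show that recursive measures cannot be used in (c). Giving each opponent a summable share of the mass is a device of V'yugin [14]. The square-root argument below is Vovk's [13].

**Theorem 5.** There is a nearly recursive measure $P$ such that every Martin-Löf $P$-random sequence is complex and has a tight recursive coding, but is not Schnorr $p$-random for any r.p.m. $p$. In particular, none of these sequences is learnable in the time-bounded sense of [6].

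**Proof:** Let $p_0,p_1,\dots$ be an effective list of all partial recursive functions $X^*\to\;]0,1[\,\cap\,\mathbb Q$. Partition $\mathbb N$ into infinite, uniformly recursive sets $N_e$.

For each $e$ we run rounds $k=1,2,\dots$ at positions $n(e,k)\in N_e$, beginning with $n(e,1)=\min N_e$. Round $(e,k)$ *ends* at the least $t>n(e,k)$ such that $p_e$ converges within $t$ steps on all words of length $n(e,k)$. If it ends at $t$, then $n(e,k+1)$ is the least element of $N_e$ that is at least $t$. Put
$$\varepsilon(e,k)=2^{-e-3}/\lceil\sqrt k\,\rceil.$$

We define $P$ by its conditional probabilities. If $|x|=n(e,k)$ and this round ends, let
$$P(1\mid x)=\begin{cases}\frac12+\varepsilon(e,k)&\text{if }p_e(x)\le\frac12,\\[2pt] \frac12-\varepsilon(e,k)&\text{otherwise.}\end{cases}$$
In all other cases let $P(1\mid x)=\frac12$.

Let $\gamma(x)$ be the product of the conditional probabilities along $x$, with $\frac12$ substituted for each round that has not ended by time $|x|$. Then $\gamma$ is recursive. For each $e$, at most one factor is altered, by a ratio within $2^{-e-2}$ of 1. Hence $\frac12\le P/\gamma\le2$, and $P$ is nearly recursive.

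Let $z$ be Martin-Löf $P$-random. It has a tight coding by Theorem 4. It is complex by Lemma 2, since $P(x)\le(5/8)^{|x|}$.

Now let $p=p_e$ be a r.p.m., and write $p(1\mid x)=p(x)$ and $p(0\mid x)=1-p(x)$. All rounds of $e$ end. So $D=\{n(e,k):k\ge1\}$ is infinite and recursive, and $P(\cdot\mid x)$ can be computed for $|x|\in D$. Therefore
$$V(x)=\prod_{i\in D,\ i<|x|}\frac{P(x_{i+1}\mid x^i)}{p(x_{i+1}\mid x^i)}$$
is a recursive $p$-martingale.

For $|x|=n(e,k)$ put $\rho(x)=\sum_b\sqrt{P(b\mid x)\,p(b\mid x)}$. Write $P(1\mid x)=\sin^2\alpha$ and $p(x)=\sin^2\beta$, with $\alpha,\beta\in[0,\pi/2]$. Then $\rho(x)=\cos(\alpha-\beta)$ and
$$\varepsilon(e,k)\le|\sin^2\alpha-\sin^2\beta|\le|\sin(\alpha-\beta)|.$$
Hence $\rho(x)^2\le1-\varepsilon(e,k)^2$.

Let $R$ be the measure with conditional probabilities $\sqrt{P(b\mid x)\,p(b\mid x)}/\rho(x)$ for $|x|\in D$, and with those of $P$ elsewhere. Then
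$$R(x)/P(x)=V(x)^{-1/2}\prod_{i\in D,\ i<|x|}\rho(x^i)^{-1}.$$
This ratio is positive and computable, so $R$ is nearly recursive. Theorem 1 and Lemma 2 give $R(z^n)=O(M(z^n))=O(P(z^n))$. Consequently, for some rational $\delta>0$ and all $n$,
$$V(z^n)\ \ge\ \delta\prod_{k:\ n(e,k)<n}\big(1-\varepsilon(e,k)^2\big)^{-1}\ \ge\ \delta\sum_{k:\ n(e,k)<n}\varepsilon(e,k)^2.$$
The integer part of the right side is a growth function, because $\sum_k\varepsilon(e,k)^2$ diverges. So $z$ is not Schnorr $p$-random. By Theorem 2 of [6], it is not learnable. ∎

The two definitions of learnability in [6] therefore differ, although the characterization proved there for the time-bounded definition is unaffected. A time-bounded description must be recognized as a description of each initial segment within a fixed schedule. A recursive coding may use descriptions whose bearing on the early segments is discovered arbitrarily late. Statistically, this freedom corresponds to revising the probabilities of the past by a bounded factor.

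The difference already occurs among sequences that are not high, where Theorem 4 covers all five conditions. Indeed, the proof of Lemma 2 gives a nonempty $\Pi^0_1$ class of $P$-random sequences, and such a class has a low member.

Two cases remain open. We do not know whether (d) implies (a) for sequences that are high and not complex. We also do not characterize (e) for high sequences.
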